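# Tight Lower Bounds for Minimum-Power Rooted Connectivity Augmentation and Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In a minimum-power problem every node pays for the most expensive chosen edge incident to it. Kortsarz, Mirrokni, Nutov and Tsanko gave a 2-approximation algorithm for increasing the rooted node-connectivity or edge-connectivity of an undirected graph by one. We decide, for each of the two versions, whether the constant 2 can be improved.

For node-connectivity it cannot, unless P=NP. There is a constant $\gamma>0$ such that for every sufficiently large fixed target connectivity $k$, ratio $2-k^{-\gamma}$ is NP-hard, even with unit costs. The same method shows that ratio $2-\varepsilon$ is NP-hard for finding $k$ internally disjoint $st$-paths of minimum power in an undirected graph, when $k$ is part of the input. This also matches the known ratio 2.

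For edge-connectivity the constant can be improved. If the initial graph is connected, a reduction to ring augmentation with hyperlinks gives ratio $1+\ln 2+\varepsilon$ for every fixed $\varepsilon>0$.

## 1 Introduction

### 1.1 Motivation

A wireless link consumes energy at both of its ends, but one station can serve several links with a single transmission range. The power of a forest therefore lies between its cost and twice its cost, depending on how well its edges share their endnodes.

Many algorithms for fault-tolerant wireless networks ignore this sharing. They compute a cheap edge set, pay for both ends of every edge, and lose a factor of 2. For spanning trees part of the loss can be recovered [1]. We ask whether this remains possible at higher connectivity. The answer turns out to depend on whether nodes or edges may fail.

### 1.2 Notation and basic definitions

Input graphs are undirected, have $n$ nodes, and have nonnegative edge costs $c$. For an edge set $F$, let $p_F(v)$ be the largest cost of an edge of $F$ at $v$, or $0$ if there is none. The *power* of $F$ is $p(F)=\sum_v p_F(v)$, and its *cost* is $c(F)=\sum_{e\in F}c(e)$. We always have $p(F)\le 2c(F)$, and a forest satisfies $c(F)\le p(F)$.

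A graph is *$k$-inconnected to $s$* if every other node has $k$ internally disjoint paths to $s$. The edge-disjoint analogue is, in undirected graphs, just $k$-edge-connectivity. The optimal power is denoted by $\mathsf{opt}$, and $\log$ is to base 2.

### 1.3 Problem Formulation

The first two problems are from [11, Section 4].

**Min-Power Inconnectivity Augmentation** (MP$(k-1,k)$-IA):
*Instance:* A graph $G_0=(V,E_0)$ that is $(k-1)$-inconnected to $s$, and a set $\mathcal I$ of additional edges with costs.
*Objective:* Find $F\subseteq\mathcal I$ of minimum power such that $G_0+F$ is $k$-inconnected to $s$.

In the edge version MP$(k-1,k)$-EIA, the graph $G_0$ is $(k-1)$-edge-connected and $G_0+F$ must be $k$-edge-connected.

**Min-Power $k$ Disjoint Paths** (MP$k$-DP):
*Instance:* A graph with edge costs, nodes $s,t$, and an integer $k$.
*Objective:* Find an edge set of minimum power containing $k$ internally disjoint $st$-paths.

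An instance of MP$k$-DP has *$T$ stages* if its nodes are partitioned into $\{s\},V_0,\dots,V_T,\{t\}$ with $|V_i|=k$, edges join only consecutive parts, and the edges at $s$ and $t$ have cost zero.

### 1.4 Previous work

**Previous results on augmentation:** Our starting point is the following result, on which the connectivity algorithms of [11, Theorem 1.5] are built.

**Theorem 1.1 ([11, Lemma 4.2])** *Both* MP$(k-1,k)$-IA *and* MP$(k-1,k)$-EIA *can be approximated within ratio 2.*

For $k=1$ both problems are the min-power spanning tree problem, which is APX-hard [5] and admits ratio $5/3+\varepsilon$ [1]. For general $k$ we know of no earlier ratio below 2, and of no lower bound beyond APX-hardness.

Belgi and Nutov [3] recently gave ratio 2 for Min-Power Edge-Multi-Cover and showed that it is optimal under the Unique Games Conjecture. Together with [12], their algorithm gives ratio 6 for building a $k$-inconnected graph from scratch. Their lower bound relies on large degree deficiencies and many cost scales. Our hard instances have neither.

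**Previous results on disjoint paths:** MP$k$-DP admits ratio 2; see [13] for this fact and the history of the problem. Its complexity was open for a long time even for $k=2$. An $n^{O(k)}$-time algorithm is given in [17]. We know of no earlier lower bound approaching 2 when $k$ is part of the input.

### 1.5 Our Contribution

Our main result is that the node-connectivity part of Theorem 1.1 is optimal.

**Theorem 1.2** *There is a constant $\gamma>0$ such that for every sufficiently large fixed $k$, it is NP-hard to approximate* MP$(k-1,k)$-IA *within $2-k^{-\gamma}$. This holds for simple graphs with unit costs that have the following properties:*

(i) *$G_0$ is $(k-1)$-connected and has minimum degree at least $k$;*

(ii) *$F$ is feasible if and only if $G_0+F$ is $k$-connected;*

(iii) *all inclusion minimal feasible solutions have the same cost.*

*If $k$ is part of the input, then for any fixed $\varepsilon>0$ there is no polynomial time algorithm with ratio $2-2^{-\log^{1-\varepsilon}n}$, unless* NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$.

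By (i) and (ii), the same bounds hold for increasing the global node-connectivity by one. For disjoint paths we determine the threshold for every number of stages.

**Theorem 1.3** *Let $k$ be part of the input, and fix $T\ge2$ and $\varepsilon>0$. On instances with $T$ stages,* MP$k$-DP *admits ratio $2T/(T+1)$, while ratio $2T/(T+1)-\varepsilon$ is NP-hard even for costs in $\{0,1\}$. In particular, ratio $2-\varepsilon$ is NP-hard for general instances. Moreover, no polynomial time algorithm has ratio $2-2^{-\log^{1-\varepsilon}n}$ on general instances, unless* NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$.

The two parts of Theorem 1.1 are proved in [11] by the same argument. Nevertheless, the edge-connectivity part can be improved.

**Theorem 1.4** *For every fixed $\varepsilon>0$,* MP$(k-1,k)$-EIA *with arbitrary $k\ge2$ admits a $(1+\ln2+\varepsilon)$-approximation algorithm.*

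Sections 2, 3 and 4 contain the proofs of these three theorems, in this order.

### 1.6 Min-power versus min-cost

The standard algorithm for the min-power $k$-connected subgraph problem [9, 11] first meets the degree requirements and then solves a min-cost problem. Its ratio is $2\alpha+\beta$, where $\beta$ and $\alpha$ are the ratios of these two steps.

On the instances of Theorem 1.2 the first step is free, by (i). The second is solved exactly by deleting redundant edges, by (iii). The algorithm thus has ratio 2 on them, and unless P=NP no polynomial time algorithm has a smaller constant ratio for all $k$. So the factor 2 between cost and power can be an obstacle even when both subproblems are trivial.

### 1.7 Techniques used

The lower bounds start from a variant of Feige's multi-prover system [7]. We encode the strategies of each prover as the perfect matchings of a bipartite graph, using the classical reduction from paths to matchings. Each costly edge represents a complete local assignment, of which the prover's answer is only a part. Different answers to one question then use disjoint nodes and cannot be mixed, while agreeing answers of different provers use corresponding edges.

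We glue the bipartite graphs in two ways. Corresponding edges form stars in Theorem 1.2 and paths in Theorem 1.3. In both cases power is saved only where provers agree.

Theorem 1.4 applies the relative greedy method [16] in the form developed by Traub and Zenklusen [15] and by Hathcock and Zlatin [10]. The structural theorems are theirs. We show that the min-power problem fits their framework when small subtrees are used as hyperlinks.

## 2 Proof of Theorem 1.2

A *$(D,m)$-system* consists of a set $H$ of *colors* and node-disjoint simple bipartite graphs $B_1,\dots,B_D$. Each $B_i$ is a disjoint union of *blocks*. A block has equally many left and right nodes, and this number is its *width*. Some edges are *marked*, and the following conditions hold.

- **(S1)** The marked edges of $B_i$ form a matching $\{e_{i,h}:h\in H\}$, with one edge of each color.
- **(S2)** $B_i$ has a perfect matching, and each of its perfect matchings contains exactly $m$ marked edges.
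- **(S3)** In a block of width $w$, the unmarked edges contain a matching of size $w-1$, and every left node is incident to an unmarked edge.

Let $H(M)$ be the set of colors of the marked edges in a matching $M$. A system is *consistent* if there are perfect matchings $M_i$ of $B_i$ with $H(M_1)=\dots=H(M_D)$. It is *scattered* if
$$|H(M_i)\cap H(M_j)|\le m/D^2$$
for all $i\ne j$ and all perfect matchings $M_i$ of $B_i$ and $M_j$ of $B_j$.

To *pad* a block is to add new pairs of nodes to it, each pair joined by an unmarked edge. Padding preserves all the properties above.

**Lemma 2.1** *There is an integer constant $b$ with the following property. Given a 3SAT formula of size $N$ and an integer $D\ge2$, one can construct in time $N^{O(\log D)}$ a $(D,m)$-system whose blocks have width at most $D^b$. The system is consistent if the formula is satisfiable, and scattered otherwise.*

We first derive the theorem from this lemma. Let $k\ge D^b$, and build an augmentation instance as follows.

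1. Pad every block to width exactly $k$.
2. For each color $h$, identify the right ends of $e_{1,h},\dots,e_{D,h}$ into one node. Let $Z$ consist of all resulting right nodes and a new node $s$.
3. Let $G_0$ consist of the unmarked edges, a clique on $Z$, and a clique on the left side of each block.
4. Let $\mathcal I$ be the set of marked edges, each of cost 1.

By (S1), step 2 never identifies two nodes of the same $B_i$. Hence every block keeps its structure, and $G_0+\mathcal I$ is simple. Given $F\subseteq\mathcal I$, call an edge of a block *available* if it is unmarked or belongs to $F$.

**Lemma 2.2** *Let $F\subseteq\mathcal I$ and $j\le k$. If every block has a matching of $j$ available edges, then $G_0+F$ is $j$-connected. If some block has no perfect matching of available edges, then $G_0+F$ is not $k$-inconnected to $s$.*

**Proof:** Note that $|Z|>k$. Delete a set $X$ of fewer than $j$ nodes. Then $Z\setminus X$ is a nonempty clique. In a block with left side $L$, one of the $j$ matching edges survives, and it joins the clique $L\setminus X$ to $Z\setminus X$. The remaining graph is therefore connected, which proves the first claim.

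Now suppose that the block with left side $L$ has no perfect matching of available edges. By Hall's theorem, some nonempty $Y\subseteq L$ has fewer than $|Y|$ neighbors in $Z$. Its only other neighbors outside $Y$ are the $k-|Y|$ nodes of $L\setminus Y$. So $Y$ has fewer than $k$ outside neighbors, and $s$ is not among them. These neighbors separate $Y$ from $s$. □

By (S3) and Lemma 2.2, $G_0$ is $(k-1)$-connected. A left node has $k-1$ neighbors in its clique and at least one in $Z$, and a node of $Z$ has at least $k$ neighbors in $Z$. This proves (i).

Lemma 2.2 also gives (ii), and it shows that $F$ is feasible exactly when it contains the marked edges of some perfect matchings $M_1,\dots,M_D$. By (S2), every inclusion minimal solution has $Dm$ edges, which proves (iii).

The left ends of the marked edges are distinct. Two marked edges have the same right end exactly when they have the same color. The marked edges of $M_1,\dots,M_D$ therefore have power
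$$Dm+\Big|\bigcup_{i=1}^D H(M_i)\Big| .$$
If the system is consistent, then $\mathsf{opt}\le(D+1)m$. If it is scattered, then
$$\mathsf{opt}\ge Dm+Dm-\binom D2\frac m{D^2}>\Big(2D-\frac12\Big)m .$$
The quotient of these bounds is $2-\frac5{2(D+1)}>2-\frac3D$. Thus an algorithm with ratio $2-3/D$ decides satisfiability.

For fixed large $k$, take $D=\lfloor k^{1/b}\rfloor$. The reduction runs in polynomial time, and $3/D\le k^{-\gamma}$ for $\gamma=1/(2b)$.

For the last claim of the theorem, fix an integer $g$ with $g/(g+1)>1-\varepsilon$. Take $D=2^{\lceil\log^gN\rceil}$ and $k=D^b$. The reduction runs in quasi-polynomial time, and $\log n=O(\log^{g+1}N)$. Hence $\log D=\Omega(\log^{g/(g+1)}n)$, and $3/D\le2^{-\log^{1-\varepsilon}n}$ for large $N$.

It remains to prove Lemma 2.1. In a *3SAT-5 formula*, each clause contains exactly three distinct variables and each variable appears in exactly five clauses. An *occurrence* is a pair $(C,x)$ in which $x$ is a variable of the clause $C$.

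The *$\ell$-fold game* draws $\ell$ occurrences $(C_r,x_r)$ independently and uniformly. One player sees only the clauses and returns a satisfying assignment for each of them. The other sees only the variables and returns a bit for each of them. The players win if, for every $r$, the $r$th assignment gives $x_r$ the $r$th bit. We use the following consequence of the PCP theorem and the parallel repetition theorem.

**Theorem 2.3 ([2, 7, 14])** *There are a constant $\lambda>0$ and a polynomial time reduction from 3SAT to 3SAT-5 with the following properties. Satisfiable formulas are mapped to satisfiable formulas. For the image of an unsatisfiable formula and every $\ell\ge1$, no strategies win the $\ell$-fold game with probability above $2^{-\lambda\ell}$.*

**Proof of Lemma 2.1:** Apply Theorem 2.3, and put $\ell=\lceil\max\{6,16/\lambda\}\cdot\log D\rceil$.

Choose sets $S_1,\dots,S_D\subseteq\{1,\dots,\ell\}$ whose pairwise symmetric differences have size at least $\ell/4$. This can be done greedily. Each chosen set excludes at most $\sum_{r\le\ell/4}\binom\ell r\le2^{5\ell/6}$ sets, and $2^{\ell/6}\ge D$.

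*Colors, questions and answers.* A *test* is an $\ell$-tuple of occurrences $\omega=((C_r,x_r))_{r=1}^\ell$. Let $m$ be the number of tests. A *color over $\omega$* is a pair $(\omega,\sigma)$, where $\sigma=(\sigma_1,\dots,\sigma_\ell)$ and $\sigma_r$ is one of the seven satisfying assignments of $C_r$. No agreement between different coordinates is required.

The *question* $q_i(\omega)$ is the tuple whose $r$th entry is $C_r$ if $r\in S_i$, and $x_r$ otherwise. An *answer* to it specifies a satisfying assignment for each clause entry and a bit for each variable entry. The color $(\omega,\sigma)$ *induces* the answer whose $r$th entry is $\sigma_r$ if $r\in S_i$, and $\sigma_r(x_r)$ otherwise.

Either value of $x_r$ extends to a satisfying assignment of $C_r$. Hence every answer to $q_i(\omega)$ is induced by some color over $\omega$. For fixed $i$, a question has at most $7^\ell$ answers and arises from at most $5^\ell$ tests.

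*The blocks.* The graph $B_i$ has one block for each question $q$ in the range of $q_i$. Let $\omega_1,\dots,\omega_d$ be the tests with $q_i(\omega)=q$. First build an acyclic digraph with source $y$ and sink $z$:

- For each answer $a$ to $q$, add nodes $v_{a,0},\dots,v_{a,d}$ and arcs $y\to v_{a,0}$ and $v_{a,d}\to z$.
- For each $j\le d$ and each color $h$ over $\omega_j$, let $a$ be the answer that $h$ induces. Add two new nodes $h',h''$ and the path $v_{a,j-1}\to h'\to h''\to v_{a,j}$. Mark its middle arc and give that arc color $h$.

A $yz$-path amounts to choosing one answer $a$ and, for each $j$, one color over $\omega_j$ that induces $a$.

The block has a left copy $v_L$ of each node $v\ne z$ and a right copy $v_R$ of each node $v\ne y$. Each arc $u\to v$ gives an edge $u_Lv_R$, which inherits any mark and color of the arc. Each node $v\notin\{y,z\}$ also gives an unmarked edge $v_Lv_R$.

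Consider the arcs selected by a perfect matching of the block. Exactly one leaves $y$, and exactly one enters $z$. Every other node has either no selected arc, or one entering and one leaving. As the digraph is acyclic, the selected arcs form a single $yz$-path. Conversely, a $yz$-path extends to a perfect matching by taking $v_Lv_R$ for all nodes $v$ off the path.

We conclude that a perfect matching of $B_i$ is the same thing as the following two choices:

- an answer $f_i(q)$ for every question $q$;
- for every test $\omega$, exactly one color over $\omega$ that induces $f_i(q_i(\omega))$.

This proves (S2). Each color marks exactly one edge $h'_Lh''_R$ of $B_i$, and these edges are disjoint, which gives (S1). The edges $v_Lv_R$ miss only $y_L$ and $z_R$, and the edges at $y_L$ are unmarked, which gives (S3).

The width of a block is at most $1+7^\ell(d+1)+2d\cdot7^\ell\le5\cdot35^\ell$. This is at most $D^b$ for a suitable constant $b$. The construction takes time $N^{O(\log D)}$.

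*Satisfiable formulas.* Fix a satisfying assignment and answer all questions according to it. Over each test, choose in every $B_i$ the color obtained by restricting this assignment to the clauses of the test. The resulting matchings have the same color set, so the system is consistent.

*Unsatisfiable formulas.* Let $i\ne j$, and let $M_i,M_j$ be perfect matchings with answer functions $f_i,f_j$. Exchanging $i$ and $j$ if necessary, we may assume that $J=S_i\setminus S_j$ has size at least $\ell/8$.

Suppose that both matchings choose the same color over $\omega$. Then for every $r\in J$, the $r$th assignment in $f_i(q_i(\omega))$ gives $x_r$ the $r$th entry of $f_j(q_j(\omega))$.

Now draw $\omega$ uniformly and condition on its coordinates outside $J$. Then $q_i(\omega)$ depends only on $(C_r)_{r\in J}$, and $q_j(\omega)$ depends only on $(x_r)_{r\in J}$. So $f_i$ and $f_j$ define strategies for the $|J|$-fold game, and these strategies win whenever the two colors coincide. The colors thus coincide with probability at most $2^{-\lambda\ell/8}\le D^{-2}$. Each test contributes at most one common color, so $|H(M_i)\cap H(M_j)|\le m/D^2$. □

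## 3 Proof of Theorem 1.3

In an instance with $T$ stages, each $V_i$ has $k$ nodes and separates $s$ from $t$. In any family of $k$ internally disjoint $st$-paths, each path therefore contains exactly one node of each $V_i$, and it visits these sets in order. Such families correspond to sequences $M_1,\dots,M_T$, where $M_i$ is a perfect matching between $V_{i-1}$ and $V_i$, together with the edges from $s$ to all of $V_0$ and from $t$ to all of $V_T$.

**Lemma 3.1** *In an instance with $T$ stages, a min-cost solution has power at most $\frac{2T}{T+1}\mathsf{opt}$.*

**Proof:** Let $F^*$ be the union of $k$ paths of minimum power. Consider one of these paths, $s,v_0,\dots,v_T,t$. Put $c_i=c(v_{i-1}v_i)$, and let $c_j$ be the largest of these costs. The node $v_{i-1}$ has power at least $c_i$ for $i\le j$, and the node $v_i$ has power at least $c_i$ for $i\ge j$. The inner nodes of the path thus have total power at least
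$$c_j+\sum_{i=1}^Tc_i\ge\Big(1+\frac1T\Big)\sum_{i=1}^Tc_i .$$
Summing over the paths gives $c(F^*)\le\frac T{T+1}\mathsf{opt}$. A min-cost solution $F$ satisfies $p(F)\le2c(F)\le2c(F^*)$, and the lemma follows. □

A min-cost solution is found by $T$ min-cost perfect matching computations, so the upper bound is proved.

For the lower bound, take the system of Lemma 2.1 with $D\ge T$, and keep $B_1,\dots,B_T$. Build an instance as follows.

1. Pad these graphs so that each has the same number $k$ of nodes on each side.
2. Let $V_0$ be the left side of $B_1$, and let $V_T$ be the right side of $B_T$.
3. For $1\le i<T$, form $V_i$ by identifying the right side of $B_i$ with the left side of $B_{i+1}$. Use any bijection that, for every color $h$, maps the right end of $e_{i,h}$ to the left end of $e_{i+1,h}$. Such a bijection exists by (S1).
4. Join $s$ to all of $V_0$ and $t$ to all of $V_T$. Marked edges have cost 1, and all other edges have cost 0.

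This instance has $T$ stages, and the graph between $V_{i-1}$ and $V_i$ is $B_i$.

Consider the solution given by perfect matchings $M_1,\dots,M_T$. By (S2), each of $V_0$ and $V_T$ has exactly $m$ nodes of power 1. For $1\le i<T$, the number of such nodes in $V_i$ is $|H(M_i)\cup H(M_{i+1})|$. The power of the solution is therefore
$$2Tm-\sum_{i=1}^{T-1}|H(M_i)\cap H(M_{i+1})| .$$
A consistent system gives $\mathsf{opt}\le(T+1)m$. A scattered system gives $\mathsf{opt}\ge(2T-(T-1)/D^2)m$. The quotient of these bounds exceeds
$$\frac{2T}{T+1}-\frac1{D^2}.$$

For fixed $T$ and $\varepsilon$, any constant $D\ge T$ with $D^{-2}\le\varepsilon$ gives the claimed NP-hardness. For $T=D$ the quotient exceeds $2-3/D$. The choice $D=2^{\lceil\log^gN\rceil}$ from Section 2 then gives the last claim of the theorem. □

## 4 Proof of Theorem 1.4

We begin with the results that we use from the min-cost literature. A *ring* is a cycle on a node set $U$ with a root $r$. Its *cuts* are the nonempty intervals that avoid $r$. A *hyperlink* is a subset of $U$ of size at least two, and a *link* is a hyperlink of size two. A hyperlink *covers* a cut if it meets both the cut and its complement.

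We may assume that $G_0$ is not already $k$-edge-connected. The next fact is obtained by unrolling the cactus of minimum cuts of $G_0$ along an Euler tour, and joining the copies of each cactus node by links.

**Fact 4.1 ([6, 8])** *If $G_0$ has edge-connectivity $k-1\ge1$, one can compute in polynomial time a ring on a set $U$, a map $\phi:V\to U$, and a set $L_0$ of links with the following property. For every edge set $F$, the graph $G_0+F$ is $k$-edge-connected if and only if $\phi(F)\cup L_0$ covers all cuts of the ring.*

A *directed solution* is a set of arcs on $U$ such that every cut is entered by one of them. It is *special* if it is a spanning arborescence directed away from $r$, it is planar when the ring is drawn as a circle, and no two arcs with a common tail go in the same direction along the ring. Here directions refer to the path obtained by deleting a fixed ring edge at $r$.

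**Theorem 4.2 ([15, Section 2])** *Let a set of links with nonnegative weights cover all cuts. Let $W$ be the minimum weight of a directed solution formed from orientations of these links, where each of the two orientations of a link has the weight of that link. One can compute in polynomial time a special directed solution $A$ of weight at most $W$. Each arc $f\in A$ comes with a link of the same weight that covers every cut entered by $f$.*

A set $K$ of hyperlinks is *$\theta$-thin* if there is a maximal laminar family of cuts in which every cut is covered by at most $\theta$ members of $K$.

**Theorem 4.3 ([10, Theorem 2.6 and Sections 7 and 9])** *Fix $\mu$ and $\eta>0$, and let $\theta=4\lceil1/\eta\rceil$. Consider hyperlinks of size at most $\mu$ and a special directed solution $A$, all with nonnegative weights $w$. One can assign in polynomial time to each $f\in A$ a family $\mathcal R(f)$ of cuts entered by $f$, so that every cut belongs to some $\mathcal R(f)$ and the following holds. Write*
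$$\mathrm{drop}(K)=\{f\in A: K\text{ covers all cuts in }\mathcal R(f)\}.$$

(a) *Every set of hyperlinks that covers all cuts has a partition into $\theta$-thin parts $K$ such that the arcs of $A$ lying in no set $\mathrm{drop}(K)$ have total weight at most $\eta\,w(A)$.*

(b) *Given $A'\subseteq A$ with $w(A')>0$, one can find in polynomial time a $\theta$-thin set $K$ minimizing $w(K)/w(\mathrm{drop}(K)\cap A')$, among those with positive denominator.*

To express power by hyperlink weights, we split forests into small trees. Decompositions of this kind appear in [1]. The short proof below combines the star splitting of [11, Lemma 3.1] with the level cutting of [4].

**Lemma 4.4** *For every integer $q\ge2$, the edges of a forest $F$ can be partitioned into trees with at most $q^{q+1}$ nodes each, whose powers sum to at most $(1+1/q)^2p(F)$.*

**Proof:** Root every tree of $F$. At each node $v$, sort the edges to its children by nonincreasing cost and divide them into consecutive groups of $q$, the last one possibly smaller. Leave the first group at $v$. Move each later group to its own new copy of $v$, which becomes a root.

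The power of a new copy is at most $1/q$ times the cost of the preceding group. The resulting forest $F'$ thus satisfies $p(F')\le p(F)+c(F)/q\le(1+1/q)p(F)$. Each node of $F'$ has at most $q$ children.

Now classify the nodes of $F'$ by their depth modulo $q$. Some class has total power at most $p(F')/q$. Split each node of this class into one copy that holds its parent edge and one that holds its child edges. This increases the power by at most $p(F')/q$. Each resulting tree has depth at most $q$, and so has at most $q^{q+1}$ nodes. □

Fix $q\ge2$, and put $\eta=1/q$, $\mu=q^{q+1}$ and $P=(1+\eta)^2\mathsf{opt}$.

For every tree $Q\subseteq\mathcal I$ with at most $\mu$ nodes, create the hyperlink $\phi(V(Q))$ of weight $p(Q)$. Discard singletons, add the links of $L_0$ with weight zero, and keep only the lightest copy of each hyperlink. There are polynomially many hyperlinks.

Since $Q$ is connected, its hyperlink covers a cut exactly when the image of one of its edges does. Power is subadditive. By Fact 4.1, a set of hyperlinks that covers all cuts therefore yields a feasible edge set whose power is at most the weight of the hyperlinks.

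**Lemma 4.5** *Some set of hyperlinks of weight at most $P$ covers all cuts. The orientations of the links contain a directed solution of weight at most $2\,\mathsf{opt}$.*

**Proof:** Let $F^*$ be an inclusion minimal optimal solution. It is a forest, because a cut crossed by an edge of a cycle is also crossed by another edge of that cycle. Lemma 4.4 gives the first claim.

For the second claim we argue as in [11, Appendix B]. Take both orientations of the links in $\phi(F^*)\cup L_0$, and choose an inclusion minimal directed solution among these arcs. Each of its arcs $f$ is the only one entering some cut $C_f$.

Suppose that two of its arcs $f,f'$ have the same head. Then $C_f$ and $C_{f'}$ intersect, so their union is a cut. The tail of $f$ lies in $C_{f'}$, and the tail of $f'$ lies in $C_f$. Hence neither arc enters the union. Any other arc entering the union would enter $C_f$ or $C_{f'}$. So no arc enters the union, a contradiction.

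Charge each arc $\phi(u)\to\phi(v)$ that comes from an edge $uv\in F^*$ to the node $v$. Every node $v$ is charged at most once, and the charge is at most $p(\{uv\})=2c(uv)\le2p_{F^*}(v)$. The total is at most $2\,\mathsf{opt}$. □

The algorithm has three steps.

1. Apply Theorem 4.2 to the links to obtain $A$, and set $A'\leftarrow A$.
2. *While* $w(A')>0$: find $K$ as in Theorem 4.3(b), buy its hyperlinks, and set $A'\leftarrow A'\setminus\mathrm{drop}(K)$.
3. Buy the zero-weight links that come with the arcs left in $A'$. Output the union of the trees corresponding to all bought hyperlinks.

Every iteration removes an arc, so the running time is polynomial. Every cut belongs to some $\mathcal R(f)$, and it is covered when $f$ is removed or in step 3. The output is therefore feasible.

By Lemma 4.5, $w(A)\le2P$. Consider an iteration that starts with $w(A')=x$. The link that comes with a positive-weight arc of $A'$ forms a $\theta$-thin set by itself, and it drops that arc. Hence the minimum ratio is at most 1.

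Next apply Theorem 4.3(a) to the cover from Lemma 4.5. Its parts have total weight at most $P$, and together they drop arcs of $A'$ of weight at least $x-2\eta P$. If $x>2\eta P$, some part has ratio at most $P/(x-2\eta P)$. The minimum ratio is thus at most
$$\rho(x)=\begin{cases}1&\text{if }x\le(1+2\eta)P,\\ P/(x-2\eta P)&\text{otherwise.}\end{cases}$$

The function $\rho$ is nonincreasing. An iteration that reduces $w(A')$ from $x$ to $x'$ therefore pays at most $\int_{x'}^x\rho$. The power of the output is at most
$$\int_0^{2P}\rho(x)\,dx\le(1+2\eta+\ln2)\,P=(1+\ln2+2\eta)(1+\eta)^2\,\mathsf{opt}.$$
Choosing $q$ large enough in terms of $\varepsilon$ proves Theorem 1.4. □

## References

[1] E. Althaus, G. Călinescu, I. Măndoiu, S. Prasad, N. Tchervenski, and A. Zelikovsky. Power efficient range assignment for symmetric connectivity in static ad hoc wireless networks. *Wireless Networks*, 12(3):287–299, 2006.

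[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[3] A. Belgi and Z. Nutov. A tight 2-approximation for min-power edge multicover. arXiv:2611.39136, 2026.

[4] A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM J. Comput.*, 26(3):857–869, 1997.

[5] A. Clementi, P. Penna, and R. Silvestri. Hardness results for the power range assignment problem in packet radio networks. In *APPROX*, pages 197–208, 1999.

[6] E. Dinitz, A. Karzanov, and M. Lomonosov. On the structure of a family of minimal weighted cuts in a graph. In *Studies in Discrete Optimization*, pages 290–306. Nauka, 1976.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[8] W. Gálvez, F. Grandoni, A. Jabal Ameli, and K. Sornat. On the cycle augmentation problem: hardness and approximation algorithms. *Theory of Computing Systems*, 65, 2021.

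[9] M. Hajiaghayi, G. Kortsarz, V. Mirrokni, and Z. Nutov. Power optimization for connectivity problems. *Math. Programming*, 110(1):195–208, 2007.

[10] D. Hathcock and M. Zlatin. Approximation algorithms for Steiner connectivity augmentation. arXiv:2308.08690, version of August 2024.

[11] G. Kortsarz, V. Mirrokni, Z. Nutov, and E. Tsanko. Approximating minimum-power network design problems. Manuscript.

[12] Y. Lando and Z. Nutov. On minimum power connectivity problems. *J. Discrete Algorithms*, 8(2):164–173, 2010.

[13] Z. Nutov. A $2\sqrt{2k}$-approximation algorithm for minimum power $k$ edge disjoint $st$-paths. arXiv:2208.09373.

[14] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

[15] V. Traub and R. Zenklusen. A $(1.5+\varepsilon)$-approximation algorithm for weighted connectivity augmentation. In *STOC*, 2023. arXiv:2209.07860.

[16] A. Zelikovsky. Better approximation bounds for the network and Euclidean Steiner tree problems. Technical Report CS-96-06, University of Virginia, 1996.

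[17] Activating $k$ disjoint $st$-paths in $n^{O(k)}$ time. arXiv:2111.04011.
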